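# Noise-Tolerant Semidefinite Learning Is Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the converse of Kearns's simulation theorem. Kearns [13] proved that a class efficiently learnable from statistical queries is efficiently learnable with the classification noise of Angluin and Laird [2], at every rate $\eta<1/2$ and in time polynomial in $1/(1-2\eta)$. He asked whether the two kinds of learning are equivalent. Much rests on the answer, because statistical query lower bounds are routinely read as evidence against noise-tolerant algorithms of every kind.

Two partial answers are known, both negative. Blum, Kalai and Wasserman [4] learn a superpolynomially large class of parities in polynomial time at each *fixed* noise rate, but their dependence on $1/(1-2\eta)$ is not polynomial. Feldman [9] shows that lines over a finite field can be learned with noise but not from statistical queries. His lower bound disappears if the learner also sees unlabeled examples, a variant that Kearns allows. An unconditional positive answer for all algorithms is out of reach, since it would prove that parity with noise is hard, and hence that $RP\neq NP$.

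We prove a positive answer for learners built from semidefinite programs. Such a learner looks at the inputs $x_1,\ldots,x_m$ of a sample and designs a program for them in any way it likes. It may sort them, perform Gaussian elimination on them, or create variables for selected tuples of them. The noisy labels then enter as coefficients of the objective. Sections 2 and 3 define the models.

Our main theorem, proved in Sections 4 and 5, is that **efficient learning with noise from semidefinite programs is equivalent to efficient learning from statistical queries and unlabeled examples.** The theorem is unconditional, and it holds both distribution-free and for any particular distribution. The simulation is uniform and runs in polynomial time, so it transfers computational as well as information-theoretic lower bounds. In Section 6 we deduce that any efficient relaxation of maximum agreement that removes label noise at every rate can be compiled into an efficient statistical query algorithm.

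The family is broad enough to contain both of the known separations. Feldman's class has a small linear programming relaxation. In Section 7 we show that the method of Blum, Kalai and Wasserman can also be carried out by a semidefinite program. Thus the equivalence fails if the learner only has to be efficient at each fixed noise rate. It is the polynomial dependence on $1/(1-2\eta)$ in Kearns's definition that makes it true. Section 8 shows that no semidefinite relaxation can repair the noise dependence of that method, and Section 9 lists open problems.

The closest earlier simulations are those of Feldman, Guzmán and Vempala [10]. They treat convex programs whose feasible region is fixed before the sample is drawn and whose objective is an average over examples, so that gradients are statistical queries. Our programs change with the sample and have no such gradient. Hopkins et al. [12] relate sum-of-squares relaxations to low-degree spectral methods, and Brennan et al. [5] relate low-degree tests to statistical dimension.

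Our proof approximates positive semidefinite matrix functions by squares of low-degree polynomials. This idea is due to Lee, Raghavendra and Steurer [15], who used it to bound the size of semidefinite formulations. Exponential bounds of that type have recently been obtained [14, 17, 20], and we claim no progress on them. For a polynomial-time simulation we need an approximation of *constant* degree that can be found efficiently, and we give a direct proof that one exists.

## 2 The Classification Noise and Statistical Query Models

Concepts are functions $f:X\to\{\pm1\}$ on $X=\{0,1\}^n$, and $s$ is a given bound on the size of the target. Inputs are drawn from a distribution $\mathcal D$, and $\langle g,g'\rangle_{\mathcal D}=\mathbf E_{u\sim\mathcal D}[g(u)g'(u)]$. We write $\gamma=1-2\eta$, so the noisy label of an input $u$ is a random sign with mean $\gamma f(u)$. Logarithms are base 2.

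On a query $(\chi,\alpha)$ with $\chi:X\times\{\pm1\}\to\{0,1\}$, the oracle $STAT(f,\mathcal D)$ returns $\mathbf E[\chi(u,f(u))]$ to within $\alpha$. Bounded real-valued $\chi$ can be handled with one query per binary digit.

**Definition 1** *(Learning from Statistical Queries) A class $\mathcal F$ is* efficiently learnable from statistical queries *if some algorithm, given $STAT(f,\mathcal D)$ and unlabeled examples from $\mathcal D$, outputs with probability $1-\delta$ an efficiently evaluable hypothesis of error at most $\epsilon$. Its running time, the time to evaluate each $\chi$, and each $1/\alpha$ must be polynomial in $n,s,1/\epsilon,1/\delta$.*

This is Kearns's variant with unlabeled examples. Throughout, $\mathcal D$ ranges over a fixed family, which may consist of one distribution or of all of them.

## 3 The Semidefinite Query Model

For matrices, $\langle A,Z\rangle=\mathrm{Tr}(A^{\top}Z)$, and $\|A\|_F$ is the corresponding norm.

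**Definition 2** *(Programs and Schemes) A* program of size $R\ge2$ *on $m\le R$ labels consists of a linear space $V$ of symmetric $r\times r$ matrices, and symmetric matrices $C_0,\ldots,C_m$. Its feasible region*
$$\mathcal Z=\{Z\in V:\ Z\succeq0,\ \mathrm{Tr}\,Z=1\}$$
*must contain a point $Z_0\succeq I/R$, and $|\langle C_i,Z\rangle|\le1$ must hold on $\mathcal Z$ for every $i$. A* scheme *of size $R$ assigns such a program to every $x\in X^m$. It is* explicit *if a circuit of size $R$ computes from $x$ rational descriptions of $V$, the $C_i$ and $Z_0$.*

Note that $r\le R$. For $y\in\mathbb R^m$ put $C(y)=\frac1m\sum_{i=1}^m y_iC_i$ and
$$\mathrm{val}(y)=\max_{Z\in\mathcal Z}\langle C_0+C(y),Z\rangle,\qquad h(y)=\max_{Z\in\mathcal Z}\langle C(y),Z\rangle .$$
Think of $K=\{(\langle C_i,Z\rangle)_{i=1}^m:Z\in\mathcal Z\}\subseteq[-1,1]^m$ as the fractional labelings that the program permits. Then $h(y)$ is the best correlation of such a labeling with $y$, and $C_0$ is an optional regularizer. Both functions are convex, $h$ is subadditive and positively homogeneous, and
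$$\mathrm{val}(y+w)\le\mathrm{val}(y)+h(w).\tag{1}$$

For a scheme we add the subscript $x$. In what follows $x\sim\mathcal D^m$, $\sigma$ is uniform in $\{\pm1\}^m$, and $g(x)=(g(x_1),\ldots,g(x_m))$. Define
$$\theta=\mathbf E_{x,\sigma}[h_x(\sigma)],\qquad H(g)=\mathbf E_x[h_x(g(x))].$$
We call $\theta\ge0$ the *noise floor*. It is the correlation that the program achieves with pure noise, that is, the Rademacher complexity of $K_x$. For $g:X\to[-1,1]$ let
$$v(g)=\mathbf E_{x,y}[\mathrm{val}_x(y)],$$
where, given $x$, the $y_i$ are independent signs with means $\gamma g(x_i)$. Thus $v(f)$ is the expected optimum on a noisy sample.

A *semidefinite query* is an explicit scheme together with a tolerance $0<\alpha\le1$. The oracle $SDP^\gamma(f,\mathcal D)$ returns any number within $\alpha+\theta$ of $v(f)$. It can be implemented efficiently from noisy examples, by solving the program on several samples and averaging.

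**Definition 3** *(Learning from Semidefinite Queries) A class $\mathcal F$ is* efficiently learnable with noise from semidefinite queries *if some algorithm, given any $\gamma>0$, the oracle $SDP^\gamma(f,\mathcal D)$ and unlabeled examples, outputs with probability $1-\delta$ an efficiently evaluable hypothesis of error at most $\epsilon$. Its running time, and $R$ and $1/\alpha$ for each query, must be polynomial in $n,s,1/\epsilon,1/\delta,1/\gamma$. Queries may be adaptive.*

**Remark 1: The Normal Form.** Linear programs are the diagonal case. If explicitness is not required, every semidefinite program with a nonempty compact feasible region of $r\times r$ matrices can be put in this form with $Z_0\succeq I/r$, by a standard rescaling (compare [6]). Restrict to the span of the ranges of the feasible matrices, and apply a congruence taking a feasible matrix of largest determinant to $I$. First-order optimality makes the trace constant on the feasible region, and we divide by this constant.

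**Remark 2: The Allowance $\theta$.** The oracle need not be more accurate than the amount by which the program overfits pure noise. This plays the role that sampling error plays for statistical queries. The results of Sections 6 and 8 do not involve the oracle or this convention.

## 4 Low-Degree Envelopes of Semidefinite Programs

The function $h$ may depend on all $m$ labels in a complicated way. We show that it lies below a low-degree polynomial whose mean is not much larger than its own. The source of this polynomial is the dual solution of the program, which is a positive semidefinite function of the labels.

For a matrix-valued function $A$ on $\{\pm1\}^m$, let $\|A\|_q=(\mathbf E_\sigma\|A(\sigma)\|_F^q)^{1/q}$. Its Fourier expansion is $A(y)=\sum_S\hat A(S)y_S$, where $y_S=\prod_{i\in S}y_i$. The operator $T_\lambda$ averages over random restrictions, which keep each coordinate with probability $\lambda$ and fix the others at random. It multiplies $\hat A(S)$ by $\lambda^{|S|}$ and does not increase $\|\cdot\|_2$ or $\|\cdot\|_4$. The $(2,4)$-hypercontractive inequality [16], applied to each entry, gives
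$$\|A\|_4^2\le\sum_{i,j}\|A_{ij}\|_4^2\le\sum_S3^{|S|}\|\hat A(S)\|_F^2.\tag{2}$$

Let $\Sigma_k$ be the set of functions $W^\top W$, where $W$ is a matrix polynomial of degree at most $k$ with $r$ columns and any number of rows. This is a convex cone. It is closed under restrictions, and hence under $T_\lambda$.

The key observation is that any amount of noise, however small, lets us subtract the square of a smoothed function and leave a remainder that is positive semidefinite and smaller by a constant factor.

**Lemma 1** *Let $A$ be positive semidefinite at every point, let $Q=A^{1/2}$, and let $0\le\lambda\le1$. Then $A'=T_\lambda A-(T_\lambda Q)^2$ is positive semidefinite at every point, and $\|A'\|_2\le\|A\|_2/\sqrt2$.*

**Proof:** For $Q_1,Q_2\succeq0$ we have
$$\|(Q_1-Q_2)^2\|_F\le\|Q_1^2-Q_2^2\|_F.\tag{3}$$
The argument is that of Powers and Størmer [18]. If $w$ is a unit eigenvector of $Q_1-Q_2$ with eigenvalue $\mu$, then $w^\top(Q_1^2-Q_2^2)w=\mu\,w^\top(Q_1+Q_2)w$, which has absolute value at least $\mu^2$. Squaring and summing over an orthonormal eigenbasis gives (3).

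Let $y',y''$ be independent noisy copies of $y$ under $T_\lambda$. Then
$$A'(y)=\tfrac12\mathbf E\big[(Q(y')-Q(y''))^2\big]\succeq0 .$$
By Jensen's inequality, (3), and $\langle A(y'),A(y'')\rangle\ge0$,
$$\|A'(y)\|_F^2\le\tfrac14\mathbf E\|A(y')-A(y'')\|_F^2\le\tfrac12\mathbf E\|A(y')\|_F^2 .$$
Now average over $y$. □(Lemma 1)

Iterating removes almost all of $A$, and further noise lowers the degree of the squares.

**Lemma 2** *Let $A$ take values in the positive semidefinite $r\times r$ matrices. Let $0<\rho\le1/2$, $0<\zeta\le1$ and $L\ge\log(2r/\zeta)$. There is $G\in\Sigma_k$ with $\|T_\rho A-G\|_2\le\zeta\|A\|_2$, where the integer $k=k(\rho,L)\ge1$ satisfies*

*(a) $k=O(1+L/\log(1/\rho))$ if $\rho\le(18L)^{-2}$;*

*(b) $k=O(L^{5/2})$ in all cases.*

**Proof:** Put $J=\lceil2L\rceil\le3L$ and $\lambda=2^{-1/J}$, so that $T_\rho=T_{2\rho}T_\lambda^J$. Starting from $A_0=A$, define
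$$Q_j=A_j^{1/2},\qquad P_j=T_\lambda Q_j,\qquad A_{j+1}=T_\lambda A_j-P_j^2 .$$
By Lemma 1 these are well defined, and $\|A_j\|_2\le2^{-j/2}\|A\|_2$. Unrolling the recursion gives
$$T_\rho A=\sum_{j<J}T_\lambda^{J-1-j}\,T_{2\rho}(P_j^2)+T_{2\rho}A_J.\tag{4}$$
The last term has norm at most $(\zeta/2)\|A\|_2$.

Fix $j$, and write $P,Q$ for $P_j,Q_j$. Let $P_\omega$ be $P$ under a random restriction $\omega$ that keeps each coordinate with probability $2\rho$. Then $T_{2\rho}(P^2)=\mathbf E_\omega[P_\omega^2]$, and $\mathbf E_\omega\|P_\omega\|_4^2\le\|P\|_4^2\le\|Q\|_4^2$.

Put $\xi=2^{-L-4}$. We claim that there are symmetric matrix polynomials $P'_\omega$ of degree at most $k$ such that $Y_\omega=P_\omega-P'_\omega$ satisfies
$$\mathbf E_\omega\|Y_\omega\|_4^2\le\xi^2\|Q\|_4^2.\tag{5}$$

Suppose this holds. Since $P_\omega^2-P_\omega'^2=P_\omega Y_\omega+Y_\omega P_\omega-Y_\omega^2$, the Cauchy–Schwarz inequality gives
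$$\big\|T_{2\rho}(P^2)-\mathbf E_\omega[P_\omega'^2]\big\|_2\le3\xi\|Q\|_4^2\le3\xi\sqrt r\,\|A_j\|_2 .$$
The last step uses $\|Q\|_F^2=\mathrm{Tr}\,A_j\le\sqrt r\|A_j\|_F$. Substituting $\mathbf E_\omega[P_\omega'^2]$ into each summand of (4) produces an element $G$ of $\Sigma_k$. The substitutions cost at most $11\xi\sqrt r\|A\|_2\le(\zeta/2)\|A\|_2$ in total, which proves the lemma. It remains to establish (5).

For (a), let $P'_\omega$ be the part of $P_\omega$ of degree at most $k$. Let $N_S$ be the number of coordinates of $S$ that $\omega$ keeps. By (2) and Parseval's identity in the fixed coordinates,
$$\mathbf E_\omega\|Y_\omega\|_4^2\le\sum_S\lambda^{2|S|}\|\hat Q(S)\|_F^2\;\mathbf E\big[3^{N_S}\mathbf 1\{N_S>k\}\big].$$
Put $u=1/(6\rho J)\ge\rho^{-1/2}$. The inner expectation is at most
$$u^{-k}\,\mathbf E\big[(3u)^{N_S}\big]\le u^{-k}(1+1/J)^{|S|}\le u^{-k}\lambda^{-2|S|}.$$
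The sum is therefore at most $\rho^{k/2}\|Q\|_2^2$, and (5) holds with $k=\lceil4(L+4)/\log(1/\rho)\rceil$.

For (b) we use a theorem of Eskenazis and Ivanisvili [7, Theorem 11, with $p=4/3$]. It implies that a scalar function $g$ with no Fourier coefficients of degree at most $k$ satisfies
$$\|T_\lambda g\|_{4/3}\le e^{-k(1-\lambda)^{3/2}/2}\|g\|_{4/3}.$$
By duality, for every scalar function $q$ there is a polynomial of degree at most $k$ within $L_4$ distance $e^{-k(1-\lambda)^{3/2}/2}\|q\|_4$ of $T_\lambda q$. Applying this to the entries of $Q$ gives a symmetric $P'$ of degree at most $k$ with
$$\|P-P'\|_4\le r\,e^{-k(1-\lambda)^{3/2}/2}\|Q\|_4 .$$
Let $P'_\omega$ be the restriction of $P'$. Since $1-\lambda\ge1/(2J)$ and $r\le2^L$, (5) holds for some $k=O(L^{5/2})$. □(Lemma 2)

Only case (a) is needed for our polynomial-time results.

**Theorem 3** *Consider a program of size $R$. Let $0<\rho\le1/2$ and $0<\beta\le1$, and put $L=\log(8R^2/\beta)$ and $t=4k(\rho,L)$. There is a polynomial $p$ of degree at most $t$ such that*
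$$p\ge h\ \text{ on }\{\pm1\}^m,\qquad \mathbf E_\sigma[p]\le\frac{\mathbf E_\sigma[h]+\beta}{\rho},\qquad|\hat p(S)|\le\frac3\rho\ \text{ for all }S.$$
*For rational data, such a $p$ can be computed deterministically in time polynomial in $R^t$ and the length of the input.*

**Proof:** Let $\Pi$ be the orthogonal projection onto $V$. Given any scalar polynomial $a$ of degree at most $2k$ and any $G\in\Sigma_k$, define
$$\Delta(y)=\Pi\big(a(y)I-\rho C(y)-G(y)\big),\qquad p(y)=\frac1\rho\Big(a(y)+\frac\beta4+\frac{\|\Delta(y)\|_F^2}{\beta}\Big).$$
This $p$ has degree at most $4k$. Every $Z\in\mathcal Z$ has $\|Z\|_F\le1$, so
$$\rho\langle C(y),Z\rangle=a(y)-\langle G(y),Z\rangle-\langle\Delta(y),Z\rangle\le a(y)+\|\Delta(y)\|_F\le\rho\,p(y).$$
Thus $p\ge h$ for *every* pair $(a,G)$. We next exhibit a pair for which $p$ has small mean.

The matrix $h(y)I-C(y)$ has nonnegative inner product with every positive semidefinite matrix in $V$. Since $V$ contains a positive definite matrix, conic duality gives $A(y)\succeq0$ with
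$$\Pi\big(h(y)I-C(y)-A(y)\big)=0.\tag{6}$$
Pairing with $Z_0$ shows that $\mathrm{Tr}\,A(y)\le2R$ on the cube, and so $\|A\|_2\le2R$. Lemma 2 with $\zeta=\beta/(4R)$ gives $G\in\Sigma_k$ with $\|T_\rho A-G\|_2\le\beta/2$.

Let $a$ be the part of $T_\rho h$ of degree at most $2k$. Apply $T_\rho$ to (6), noting that $T_\rho C=\rho C$. We find that $\Delta$ is the part of $\Pi(T_\rho A-G)$ of degree at most $2k$. Hence $\|\Delta\|_2\le\beta/2$, and
$$\rho\,\mathbf E[p]\le\mathbf E[h]+\beta/2 .$$

To find a good pair we need not compute $A$. The members of $\Sigma_k$ are exactly the functions $\sum_{|S|,|S'|\le k}y_Sy_{S'}\Gamma_{S,S'}$, where $\Gamma$ is a positive semidefinite matrix of $r\times r$ blocks. For the pair above, the coefficients of $a$ lie in $[-1,1]$, and $\mathrm{Tr}\,\Gamma=\mathbf E[\mathrm{Tr}\,G]\le3R$. These constraints on $(a,\Gamma)$ define a convex body of dimension polynomial in $R^t$, with an exact separation oracle and explicit inner and outer balls. On it, $\rho\,\mathbf E[p]$ is an explicit convex quadratic. The ellipsoid method [11] finds a feasible point within $\beta/2$ of the minimum in the stated time.

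Finally, $p\ge h\ge-1$ implies $|\hat p(S)|\le\mathbf E|p|\le\mathbf E[p]+2\le3/\rho$. □(Theorem 3)

## 5 Simulating Semidefinite Queries Using Statistical Queries

The plan is to use statistical queries to build a surrogate $\psi$ for the target, and then to run the program on labels generated from $\psi$. We first turn the envelope into a supply of test functions, by fixing all sample points but one. This device resembles the reduction of $k$-wise queries to ordinary ones in [4].

In the next two statements, fix a scheme of size $R$ and noise floor $\theta$, and take $\rho,\beta,t$ as in Theorem 3.

**Lemma 4** *Let $M=(3/\rho)(m+1)^t$. There is a random function $\phi:X\to[-1,1]$ such that every $g:X\to[-1,1]$ satisfies*
$$H(g)\le\frac{\theta+\beta}{\rho}+M\,\mathbf E_\phi|\langle\phi,g\rangle_{\mathcal D}| .$$
*If the scheme is explicit, $\phi$ can be sampled from $m$ unlabeled examples and evaluated within the time bound of Theorem 3.*

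**Proof:** Let $p_x$ be the polynomial that Theorem 3 assigns to the program for $x$. Round $g(x)$ to a random vector $y$ of independent signs with mean $g(x)$. By convexity,
$$h_x(g(x))\le\mathbf E_y[h_x(y)]\le\mathbf E_y[p_x(y)]=\sum_{|S|\le t}\hat p_x(S)\prod_{i\in S}g(x_i).$$
The term $S=\emptyset$ has expectation at most $(\theta+\beta)/\rho$ over $x$.

For nonempty $S$, let $i=\min S$, and let $x[i\leftarrow u]$ be $x$ with its $i$th entry replaced by $u$. Define
$$\phi_{x,S}(u)=\frac\rho3\,\hat p_{x[i\leftarrow u]}(S).$$
Average over $x_i$ first, and bound the other factors $g(x_j)$ by 1 in absolute value. This shows that the term for $S$ has expectation at most $(3/\rho)\,\mathbf E_x|\langle\phi_{x,S},g\rangle_{\mathcal D}|$. There are at most $(m+1)^t$ such sets. Take $\phi=\phi_{x,S}$, with $S$ uniform among them and $x\sim\mathcal D^m$. □(Lemma 4)

**Theorem 5** *Given an explicit scheme, $STAT(f,\mathcal D)$ and unlabeled examples, one can construct a function $\psi:X\to[-1,1]$ such that, with probability at least $1-\delta$,*
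$$\max\{H(f-\psi),\,H(\psi-f)\}\le\frac{2\theta+3\beta}{\rho}.$$
*The running time, the inverse tolerances, and the times to evaluate $\psi$ and the queries are polynomial in $n,R^t,1/\rho,1/\beta,\log(1/\delta)$.*

**Proof:** Put $\tau=\beta/(\rho M)$. By Lemma 4 applied to $\pm(f-\psi)/2$, it suffices to achieve
$$\mathbf E_\phi|\langle\phi,f-\psi\rangle_{\mathcal D}|\le\tau.\tag{7}$$
We use a standard boosting procedure [8, 19], starting from $\psi=0$. In each round, draw $O(\tau^{-1}\log(1/(\tau\delta)))$ fresh tests $\phi$, and estimate each $\langle\phi,f-\psi\rangle_{\mathcal D}$ to within $\tau/8$. If no estimate has absolute value at least $3\tau/8$, stop. Otherwise take a test with such an estimate, add $\pm(\tau/4)\phi$ to $\psi$ with the sign of the estimate, and clip the result to $[-1,1]$.

The chosen test has true correlation at least $\tau/4$ in that direction. The update therefore lowers $\mathbf E[(f-\psi)^2]$ by at least $\tau^2/16$, so there are at most $16/\tau^2$ updates.

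Correlations are at most 2 in absolute value. Hence, while (7) fails, a random test has absolute correlation at least $\tau/2$ with probability at least $\tau/4$. A union bound over the rounds shows that the procedure stops prematurely with probability at most $\delta$. □(Theorem 5)

Next we check that the program behaves almost identically on noisy labels from $f$ and from $\psi$.

**Lemma 6** *If $\gamma\le1/3$, then for all $g,g':X\to[-1,1]$,*
$$v(g)\le v(g')+\gamma H(g-g')+4\gamma\theta .$$

**Proof:** We use an elementary comparison. Let $U,U'$ each have independent mean-zero coordinates. Suppose that each $U'_i$ takes two values and that $U_i$ always lies between them. Randomly rounding $U_i$ to these two values, preserving its conditional mean, yields the law of $U'$. So $\mathbf E[\Phi(U)]\le\mathbf E[\Phi(U')]$ for every convex $\Phi$.

Fix $x$, write $g,g'$ for $g(x),g'(x)$, and let $y,y'$ be the label vectors with means $\gamma g,\gamma g'$. The coordinates of $U=y-\gamma g$ have absolute value at most $1+\gamma$. Those of $U'=(1+3\gamma)(y'-\gamma g')$ have absolute value at least $(1+3\gamma)(1-\gamma)\ge1+\gamma$. By the comparison and (1),
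$$\begin{aligned}\mathbf E[\mathrm{val}_x(y)]&\le\mathbf E\big[\mathrm{val}_x\big(y'+\gamma(g-g')+3\gamma(y'-\gamma g')\big)\big]\\&\le\mathbf E[\mathrm{val}_x(y')]+\gamma h_x(g-g')+3\gamma\,\mathbf E[h_x(y'-\gamma g')].\end{aligned}$$
The comparison also gives $\mathbf E[h_x(y'-\gamma g')]\le(1+\gamma)\mathbf E[h_x(\sigma)]$. Average over $x$, using $3(1+\gamma)\le4$. □(Lemma 6)

We can now prove the main theorem.

**Theorem 7** *A class $\mathcal F$ is efficiently learnable with noise from semidefinite queries if and only if it is efficiently learnable from statistical queries. Both directions preserve the hypothesis representation and the family of distributions.*

*Furthermore, a semidefinite query of size $R$ and tolerance $\alpha$, at any $\gamma\le1/8$, can be answered with probability $1-\delta$ from statistical queries and unlabeled examples. The cost is polynomial in $n,R^t,1/\alpha,1/\gamma,\log(1/\delta)$, where, with $L=\log(8R^2/\alpha)$:*

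- *(High noise) $t=O(1+L/\log(1/\gamma))$ if $4\gamma\le(18L)^{-2}$.*
- *(Any $\gamma\le1/8$) $t=O(L^{5/2})$.*

**Proof:** To answer a query, apply Theorem 5 with $\rho=4\gamma$ and $\beta=\alpha$. Lemma 6, used in both directions, gives
$$|v(f)-v(\psi)|\le\frac{2\theta+3\alpha}{4}+4\gamma\theta\le\theta+\frac{3\alpha}4 .$$
We can estimate $v(\psi)$ to within $\alpha/4$ without consulting the target. We draw unlabeled samples, generate labels with means $\gamma\psi(x_i)$, solve the resulting programs approximately, and average. The estimate is a legal answer of $SDP^\gamma(f,\mathcal D)$.

Now suppose that $\mathcal F$ has a learner as in Definition 3. This learner works at every noise rate, so the simulator is free to choose the rate. Let $N$ be the larger of $\lceil ns/(\epsilon\delta)\rceil$ and a constant $N_0$, and run the learner with $\gamma=1/N$ and confidence parameter $\delta/2$. Its running time, and every $R$ and $1/\alpha$, are at most $N^c$ for a constant $c$. Thus $L=O(c\log N)$. For sufficiently large $N_0$ the high noise case applies, and $t=O(c)$. Answering each query with failure probability $\delta/(2N^c)$ gives a statistical query algorithm of complexity $N^{O(c^2)}$.

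The other direction is Kearns's argument. Write a statistical query as $\chi(u,\ell)=\chi_0(u)+\ell\chi_1(u)$. Unlabeled examples estimate $\mathbf E[\chi_0]$. The scheme with $m=r=1$, $C_0=0$ and $C_1=\chi_1(x_1)$ has $\theta=0$ and $v(f)=\gamma\langle f,\chi_1\rangle_{\mathcal D}$. Querying it with tolerance $\gamma\alpha/2$ supplies the remaining term. □(Theorem 7)

## 6 Efficient Statistical Query Algorithms from Relaxations

Many algorithms use the solution of a program, and not just its value. For instance, one may relax the problem of maximizing agreement with the noisy labels, read off corrected labels from the optimum, and pass them to any noise-free learner. We now show that in such cases the surrogate $\psi$ is itself a good hypothesis. From here on, $C_0=0$.

Say that a scheme *fits $f$ within $\kappa$* if
$$\mathbf E_x\Big[\min_{z\in K_x}\frac1m\sum_i|z_i-f(x_i)|\Big]\le\kappa .$$
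Call it a *relaxation* of $\mathcal F$ if $f(x)\in K_x$ for all $x$ and all $f\in\mathcal F$.

**Theorem 8** *Suppose that for every $\kappa>0$ one can construct, in time polynomial in $n,s,1/\kappa$, an explicit scheme of polynomial size that has noise floor at most $\kappa$ and fits every target in $\mathcal F$ within $\kappa$. Then $\mathcal F$ is efficiently learnable from statistical queries.*

**Proof:** Let $N$ be the larger of $\lceil6ns/\epsilon\rceil$ and a sufficiently large constant. Apply Theorem 5 with $\rho=1/N$ and $\beta=\kappa=\rho^2$. As before, $t=O(1)$.

Evaluate the objective $f(x)-\psi(x)$ at a point of $K_x$ nearest to $f(x)$. Since $(f-\psi)f=|f-\psi|\le2$, this gives $H(f-\psi)\ge\mathbf E|f-\psi|-2\kappa$. Therefore
$$\Pr[\mathrm{sign}(\psi)\ne f]\le\mathbf E|f-\psi|\le2\rho^2+5\rho\le\epsilon .$$
□(Theorem 8)

**Corollary 9** *Each of the following conditions implies that $\mathcal F$ is efficiently learnable from statistical queries.*

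- *(Denoising) For all $\gamma,\epsilon>0$ there is an explicit scheme, of size and construction time polynomial in $n,s,1/\gamma,1/\epsilon$, with the following property. On the noisy labels of any target in $\mathcal F$, some optimal $z\in K_x$ satisfies $\mathbf E[\frac1m\sum_i|z_i-f(x_i)|]\le\epsilon$.*
- *(Empirical risk minimization) The Vapnik-Chervonenkis dimension $d$ of $\mathcal F$ is polynomial in $n,s$. For every $m$ there is an explicit scheme, of size and construction time polynomial in $n,s,m$, for which $K_x$ is the convex hull of the labelings of $x$ by $\mathcal F$.*

**Proof:** In the first case the scheme fits $f$ within $\epsilon$, and $\mathbf E[h_x(y)]\le\gamma+\epsilon$ for the noisy labels $y$. Generate $y_i$ as $f(x_i)$ with probability $\gamma$ and as $\sigma_i$ otherwise. Then $\mathbf E|y_i-\sigma_i|=\gamma$. Since $K_x\subseteq[-1,1]^m$, it follows that $\theta\le2\gamma+\epsilon$. Take $\gamma=\epsilon=\kappa/3$.

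In the second case there are at most $(m+1)^d$ labelings, so $\theta=O(\sqrt{d\log(m+1)/m})$. Take $m$ polynomial in $d/\kappa$. In both cases Theorem 8 applies. □(Corollary 9)

Unlabeled examples cannot be dropped from Theorem 8. Consider lines in the plane over a finite field. On a sample, the positive set of a line is empty, a single point, or the intersection of the sample with a line through two sample points. The convex hull of these $O(m^2)$ labelings is an explicit diagonal relaxation with noise floor $O(\sqrt{\log m/m})$. Yet without unlabeled examples, the distribution-free statistical query complexity of this class is exponential in the input length [9].

## 7 A Separation at Every Fixed Noise Rate

The proof of Theorem 7 runs the learner at a noise rate very close to $1/2$. We now show that some such step is unavoidable, by converting the algorithm of Blum, Kalai and Wasserman [4] into a relaxation. The buckets below are theirs. Each of their rounds of pairing examples becomes an application of the Cauchy–Schwarz inequality, of the kind used to refute XOR formulas (see [1]).

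**Theorem 10** *For every integer $1\le a\le n$ and every $0<\kappa\le1$, the parity concepts on $n$ variables have an explicit relaxation with $\mathbf E_\sigma[h_x(\sigma)]<\kappa$ for every sample $x$. Its size and construction time are polynomial in $n$, $2^{n/a}$ and $(4/\kappa)^{a2^a}$.*

**Proof:** Split the variables into $a$ blocks of at most $b=\lceil n/a\rceil$ variables each. Put
$$B=\lceil(4/\kappa)^{2^a}\rceil,\qquad m=2^b4^aB^2 .$$
For $T\subseteq\{1,\ldots,m\}$, let $x_T=\sum_{i\in T}x_i\bmod 2$.

We build lists $\Lambda_0,\ldots,\Lambda_a$, with repetitions allowed. Each entry $T$ of $\Lambda_j$ is a set of $2^j$ indices such that $x_T$ vanishes on the first $j$ blocks. The list $\Lambda_0$ consists of the singletons.

Given $\Lambda_j$, sort its entries into buckets according to block $j+1$ of $x_T$. From each bucket, greedily remove *groups* of $B$ pairwise disjoint entries until the greedy choice fails. Make each leftover entry a group by itself. For every ordered pair $T,T'$ of distinct entries in a common group, put $T\cup T'$ in $\Lambda_{j+1}$.

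By induction, $|\Lambda_j|\le mB^j$, and each index lies in at most $(2B)^j$ entries of $\Lambda_j$. An entry therefore meets at most $(4B)^j$ entries, and so at most $B(4B)^j$ are left over in any bucket. The number of groups at level $j$ is at most
$$mB^{j-1}+2^bB(4B)^j\le2mB^{j-1}.\tag{8}$$

Let $U\subseteq\{0,1\}^n$ consist of $0$ and the vectors $x_T$ for all entries of all lists. Let $V$ be the space of $U\times U$ matrices whose $(u,u')$ entry depends only on $u+u'$. Write this entry as $z_{u+u'}/|U|$, so that the trace condition reads $z_0=1$. Choose $C_i$ so that $\langle C_i,Z\rangle=z_{x_i}$ on $V$.

The matrix $I/|U|$ is feasible, and so is $z_u=f(u)$ for every parity $f$. Every feasible point has a Gram representation $z_{u+u'}=w_u\cdot w_{u'}$ by unit vectors, so $|z_{x_i}|\le1$. We thus have an explicit relaxation of the stated size.

To bound its noise floor, fix $\sigma$ and an optimal solution for $\sigma$, and put
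$$S_j=\sum_{T\in\Lambda_j}\sigma_Tz_{x_T}=\sum_{\text{groups }\mathcal G}\ w_0\cdot\sum_{T\in\mathcal G}\sigma_Tw_{x_T}.$$
For $j<a$, the Cauchy–Schwarz inequality and (8) give
$$S_j^2\le2mB^{j-1}\sum_{\mathcal G}\Big\|\sum_{T\in\mathcal G}\sigma_Tw_{x_T}\Big\|^2=2mB^{j-1}\big(|\Lambda_j|+S_{j+1}\big).$$
Let $e_j=\mathbf E_\sigma[S_j]/(mB^j)$. Then $e_0=\mathbf E_\sigma[h_x(\sigma)]$, and by Jensen's inequality,
$$e_{j+1}\ge e_j^2/2-1/B .$$
If $e_0\ge\kappa$, induction gives $e_j\ge4(\kappa/4)^{2^j}$ for all $j\le a$, and in particular $e_a>0$.

But every $T\in\Lambda_a$ is nonempty and has $x_T=0$. So $S_a=\sum_{T\in\Lambda_a}\sigma_T$ regardless of the solution, and $e_a=0$. Hence $e_0<\kappa$. □(Theorem 10)

**Corollary 11** *Let $\mathcal F$ be the class of parities of the first $\lfloor\log n\log\log n\rfloor$ of $n$ variables, and let $\mathcal D$ be uniform. For every fixed $\eta<1/2$, $\mathcal F$ is learnable from semidefinite queries in polynomial time. It is not efficiently learnable from statistical queries.*

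**Proof:** Apply Theorem 10 to these variables, with $a=\lceil\frac12\log\log n\rceil$ and $\kappa=\gamma/8$. The resulting scheme has size polynomial in $n$.

To decide whether a variable is relevant, set it to zero in every input and query the scheme for the modified inputs, with $\alpha=\gamma/8$. If the variable is irrelevant, the true labeling is feasible. Then $v(f)\ge\gamma$, and the answer is at least $3\gamma/4$. If it is relevant, the labels are uniform and independent of the modified inputs. Then $v(f)=\theta$, and the answer is at most $3\gamma/8$.

On the other hand, $\mathcal F$ contains $n^{\Omega(\log\log n)}$ orthogonal concepts, which rules out efficient statistical query learning [3, 13]. Unlabeled examples do not help, because $\mathcal D$ is known. □(Corollary 11)

By the last part of Theorem 7, the gap at any fixed $\eta\ge7/16$ is never more than quasi-polynomial.

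## 8 A Lower Bound on Program Size

Lemma 4 does not require explicitness. It therefore also limits programs that are designed for the sample with unbounded computation.

**Theorem 12** *Suppose that $\mathcal F$ contains $f_1,\ldots,f_d$ with $|\langle f_i,f_j\rangle_{\mathcal D}|\le1/d$ for $i\ne j$. Let $\mathcal F$ have a relaxation, not necessarily explicit, of size $R$ and noise floor $\theta$.*

- *If $\theta\le R^{-b}$ for some $0<b\le1$, and $R$ is sufficiently large in terms of $b$, then $d\le R^{O(1/b)}$.*
- *If $\theta\le1/8$, then $\log d=O(\log^{7/2}R)$.*

**Proof:** Let $\beta$ be the assumed bound on $\theta$, and put $\rho=4\beta$. Each $f_j(x)$ lies in $K_x$, so $H(f_j)=1$. The Gram matrix of the $f_j$ has operator norm at most 2, so $\sum_j\langle\phi,f_j\rangle_{\mathcal D}^2\le2$ for every $\phi:X\to[-1,1]$. Averaging Lemma 4 over $j$ gives
$$1\le\tfrac12+M\sqrt{2/d}.$$
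Thus $d\le8M^2=72(m+1)^{2t}/\rho^2$. We have $t=O(1/b)$ in the first case and $t=O(\log^{5/2}R)$ in the second. □(Theorem 12)

Theorem 10 gives relaxations of the parity class of size $2^{O(n/\log n)}$ at any constant noise floor. In contrast, there is no constant $c$ such that size $2^{o(n)}\theta^{-c}$ suffices for every noise floor $\theta$ under the uniform distribution. Otherwise, take $\theta=2^{-\nu n}$ for a small constant $\nu$, and apply Theorem 12 with $R=2^{(c+1)\nu n}$, $b=1/(c+1)$ and $d=2^n$. This gives $n=O((c+1)^2\nu n)$, which is false when $\nu$ is small enough.

## 9 Open Problems

Our equivalence does not cover arbitrary noise-tolerant algorithms. Is there a class with superpolynomially many nearly orthogonal concepts under a fixed distribution that can be learned in time polynomial in $n$ and $1/(1-2\eta)$? By Theorem 7, an algorithm for it could not be built from semidefinite queries.

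There is also a quantitative question. Put $k=\log R/\log(1/\gamma)$. For large constant $k$ and $\alpha\ge1/R$, our simulation costs $R^{O(k)}$, while Theorem 10 shows that $R^{\Omega(\log k)}$ can be necessary. If the smaller bound is the truth, then the construction of Blum, Kalai and Wasserman is essentially optimal among all semidefinite programs.
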